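# Estimating Configurational Entropy in Growing Dimension: Minimax Rates for Mixing Gibbs Densities with Known Interaction Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the entropy of a Gibbs density of $p$ angles from $n$ independent observations, where $p\le n^\beta$ for an arbitrary fixed $\beta$. The potentials are unknown $s$-Hölder functions of at most $d$ angles. The interaction structure is known, has polynomial volume growth, and places each angle in some group of $d$ interacting angles. Correlations are assumed to decay exponentially, also after small perturbations of the potentials. This covers finite-range chains at every fixed temperature and weakly coupled three-dimensional structures. We prove that the minimax root mean squared error has the exact order
$$p\,\max_{m\ge1}\,(pn^m)^{-\frac{ms}{2ms+(m-1)d}} .$$
As a function of $\log p/\log n$, the exponent has infinitely many elbows. The oracle that knows the density can be matched up to $o(\sqrt{p/n})$ if and only if $p=o(n^{4s/d-1})$. Thus, for $s>d/2$, efficient estimation is possible with far more angles than observations.

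**Key words:** configurational entropy, Gibbs distribution, growing dimension, minimax rate, efficiency.

**Mathematics Subject Classification:** primary 62G05, 62G20; secondary 94A17, 82B20.

## 1. INTRODUCTION AND PRELIMINARIES

The stability of a molecular conformation depends on the entropy of its torsional angles. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $f$ be the joint density of $p$ such angles. Given an independent sample $X_1,\dots,X_n$ from $f$, one wants to estimate
$$H(f)=-\int_{\mathbb T^p}f(x)\log f(x)\,dx. \tag{1}$$
Mnatsakanov, Misra, Li, and Harner [1] identified two obstacles: $f$ has no usable parametric form, and $p$ is large. They studied the $k_n$-nearest neighbor version of the estimator of Kozachenko and Leonenko [2] as a way around the second obstacle. They established its consistency for fixed $p$ and asked about $\sqrt n$-consistency.

Much is now known for fixed $p$. The benchmark is the oracle
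$$H_n^*=-\frac1n\sum_{i=1}^n\log f(X_i),\qquad \operatorname{Var}H_n^*=\frac{\sigma_f^2}{n},\qquad \sigma_f^2=\operatorname{Var}_f\log f(X_1).$$
Berrett, Samworth, and Yuan [3] showed that, under tail conditions, a weighted nearest neighbor estimator is asymptotically equivalent to $H_n^*$ when the smoothness $s$ exceeds $p/2$. For densities bounded away from zero, Laurent [4] obtained efficiency for $s>p/4$. Below that threshold no estimator improves on the rate $n^{-4s/(4s+p)}$; see Bickel and Ritov [5] and Birgé and Massart [6]. Densities that may vanish are harder still (Han *et al.* [7]). A fixed degree of smoothness therefore cannot solve the problem for large molecules.

A molecule has additional structure: its energy is a sum of terms that involve few angles, and one knows which angles interact. We determine what this structure is worth when the terms themselves are unknown.

Let $\mathcal A$ be a known family of nonempty subsets of the sites $\{1,\dots,p\}$, closed under taking nonempty subsets. Its members have size at most $d$, and every site belongs to a member of size $d$. Call two sites adjacent if they lie in a common member. Let $\rho$ be the graph distance, with the value $p$ between different components. We assume that, for some $\tau\ge1$,
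$$\#\{j:\rho(i,j)\le r\}\le(1+r)^\tau\qquad\text{for all } i \text{ and } r\ge0. \tag{2}$$

Let $\mathbb B$ be the space of families $h=(h_A)_{A\in\mathcal A}$ in which $h_A\in L_\infty(\mathbb T^A)$ integrates to zero in each of its variables. Put
$$\|h\|=\max_A\|h_A\|_\infty,\qquad \|h\|_{(s)}=\max_A\|h_A\|_{C^s},\qquad \langle h,h'\rangle=\sum_A\int h_Ah_A',\qquad \|h\|_2^2=\langle h,h\rangle .$$
Here $s>0$, and $C^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Write $Sh(x)=\sum_Ah_A(x_A)$ and
$$f_\theta=\exp\{S\theta-\Lambda(\theta)\},\qquad \Lambda(\theta)=\log\int e^{S\theta},\qquad\theta\in\mathbb B .$$
The centering is only a normalization. By the ANOVA decomposition, every sum of bounded functions of the $x_A$ equals some $S\theta$ plus a constant.

Let $\mathcal F$ be the class of densities $f_\theta$ with $\|\theta\|_{(s)}\le L$ that satisfy the following mixing condition. For every $\theta'\in\mathbb B$ with $\|\theta'-\theta\|\le1/\kappa$, all sets of sites $I,J$, and all bounded $F,G$,
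$$\big|\operatorname{Cov}_{\theta'}\big(F(X_I),G(X_J)\big)\big|\le\kappa\,|I|\,|J|\,\|F\|_\infty\|G\|_\infty\,e^{-\rho(I,J)/\kappa}. \tag{3}$$
Conditions of this kind keep a system away from phase transitions (cf. Dobrushin and Shlosman [8]). The class increases with $\kappa$, and we assume $\kappa\ge\kappa_0(d,\tau)$, the constant of Example 3.1. Section 3 verifies (3) for weak couplings on any graph satisfying (2), and for chains with couplings of any bounded strength.

Throughout, $p\le n^\beta$ for a fixed $\beta>0$, and $n$ is sufficiently large. The constants $c,C$ and the threshold for $n$ depend only on $s,d,L,\tau,\kappa,\beta$. Note that $|\mathcal A|\le Cp$. We write $\|Z\|_f=(\mathbf E_fZ^2)^{1/2}$. Define
$$r_m=(pn^m)^{-\frac{ms}{2ms+(m-1)d}},\qquad \gamma_m=\frac{2s}{d}\,m(m+1)+m^2-m-1,\qquad m\ge1 .$$
Our main result, contained in Theorems 2.1 and 2.2, is that under these assumptions
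$$c\,p\max_{m\ge1}r_m\le\inf_{\tilde H}\sup_{f\in\mathcal F}\|\tilde H-H(f)\|_f\le C\,p\max_{m\ge1}r_m. \tag{4}$$

Comparing exponents shows that $r_{m+1}\ge r_m$ exactly when $p\ge n^{\gamma_m}$. The $\gamma_m$ increase to infinity. Hence the maximum is $r_1=(pn)^{-1/2}$ for $p\le n^{4s/d-1}$, and it is $r_m$ for $n^{\gamma_{m-1}}\le p\le n^{\gamma_m}$. For $p=d$, formula (4) gives the classical rate $n^{-1/2}+n^{-4s/(4s+d)}$.

In growing dimension, the error per angle *decreases* with $p$. Moreover, each order of the Taylor expansion of the entropy becomes the limiting one in turn, whereas in fixed dimension only the first two orders determine the rate.

Entropy estimates built from low-dimensional marginals are used in practice; see Hnizdo *et al.* [9], King and Tidor [10], and Lee [11]. Stone [12] showed that the order of interaction governs the rate of density estimation for fixed $p$. Liu *et al.* [13] estimated densities on forests with $p$ larger than $n$. Cai, Liang, and Zhou [14] treated the entropy of an unstructured Gaussian law of dimension at most $n$. Koltchinskii [15] obtained efficient estimators of smooth functionals in parametric models of dimension $n^a$, $a<1$. We know of no earlier result that gives (4) or the threshold $n^{4s/d-1}$, even for chains.

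Several ingredients of our proofs are classical. Unbiased estimation of a Taylor polynomial around a pilot goes back to Ibragimov, Nemirovskii, and Khas'minskii [16]. Giving its arguments different resolutions is due to Kerkyacharian and Picard [17] and Robins *et al.* [18]. The lower bound uses priors with matching moments, as in Lepski, Nemirovski, and Spokoiny [19] and Wu and Yang [20]. The difficulty here is that, on a graph with cycles, $H(f)$ is not a sum of local integrals. We handle this by inverting the map from potentials to marginals in the supremum norm, uniformly in $p$ (Lemma 2.1). This alone gives sharp variance bounds at every order (Lemma 2.2).

We now construct the estimator, which is not of nearest neighbor type. Let $f_{\theta,A}$ be the marginal density of $X_A$, let $P_A=\prod_{i\in A}(\mathrm{Id}-\int dx_i)$, and put
$$\Psi(\theta)=(P_Af_{\theta,A})_{A\in\mathcal A}\in\mathbb B .$$
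Then $\langle\Psi(\theta),h\rangle=\mathbf E_\theta Sh=D\Lambda(\theta)[h]$. The map $\Psi$ is one-to-one, because $\langle\Psi(\theta)-\Psi(\theta'),\theta-\theta'\rangle$ is the sum of the two Kullback–Leibler divergences between $f_\theta$ and $f_{\theta'}$. Let $\Theta$ be its inverse, and set
$$\Phi(\mu)=\langle\Theta(\mu),\mu\rangle-\Lambda(\Theta(\mu))=-H(f_{\Theta(\mu)}).$$
By Lemma 2.1 below, $\Theta$ is smooth near $\Psi(\theta)$ whenever $f_\theta\in\mathcal F$. There $D\Phi(\mu)[h]=\langle h,\Theta(\mu)\rangle$, and so
$$D^m\Phi(\mu)[h_1,\dots,h_m]=\big\langle h_1,D^{m-1}\Theta(\mu)[h_2,\dots,h_m]\big\rangle . \tag{5}$$

For $\nu\in(\mathbb Z\setminus\{0\})^A$, let $e_{A,\nu}$ be the product over $i\in A$ of $\sqrt2\cos2\pi\nu_ix_i$ if $\nu_i>0$ and $\sqrt2\sin2\pi\nu_ix_i$ if $\nu_i<0$. We also regard it as an element of $\mathbb B$ with one nonzero component. These elements form an orthonormal basis for $\langle\cdot,\cdot\rangle$, and $\|e_{A,\nu}\|\le2^{d/2}$.

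Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $j\ge0$, let $\Delta_j$ multiply the coefficient of $e_{A,\nu}$ by
$$\chi_j(\nu)=\prod_i\chi(2^{-j-1}\nu_i)-\prod_i\chi(2^{-j}\nu_i).$$
For $\|h\|_{(s)}<\infty$, the standard properties of dyadic blocks give
$$h=\sum_{j\ge0}\Delta_jh,\qquad\|\Delta_jh\|\le C\min\big(\|h\|,\,2^{-js}\|h\|_{(s)}\big). \tag{6}$$
The element $Y_j(x)=\sum_{A,\nu}\chi_j(\nu)\,e_{A,\nu}(x_A)\,e_{A,\nu}$ of $\mathbb B$ satisfies $\mathbf E_\theta Y_j(X_1)=\Delta_j\Psi(\theta)$.

*The pilot.* Put $n_0=\lceil\sqrt n\rceil$ and $N=n-n_0$. Let $j_0$ be the largest integer with $2^{dj_0}\le n^{1/10}$, and set
$$\tilde\mu=\frac1{n_0}\sum_{i\le n_0}\sum_{j\le j_0}Y_j(X_i).$$
From a countable dense set of parameters of $\mathcal F$, choose $\theta_0$ minimizing $\|\Psi(\theta_0)-\tilde\mu\|$ to within $1/n$. Write $f_0=f_{\theta_0}$, $\mu_0=\Psi(\theta_0)$, and $T_m=D^m\Phi(\mu_0)$.

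*The correction.* For a tuple $\mathbf j=(j_1,\dots,j_\ell)$ of nonnegative integers with sum $|\mathbf j|$, put
$$w(\mathbf j)=2^{-s|\mathbf j|},\qquad v(\mathbf j)=\Big(\frac{2^{d(|\mathbf j|-\max_ij_i)}}{pn^\ell}\Big)^{1/2}.$$
These will bound, per angle, the size of a Taylor term and the noise in its estimate. Let $\mathcal J_m$ be the set of $m$-tuples with $v(\mathbf j_I)\le w(\mathbf j_I)$ for every nonempty subtuple $\mathbf j_I$. Subtuples of length one show that $\mathcal J_m$ is finite. Define
$$U_{\mathbf j}=\frac{(N-m)!}{N!}\sum T_m\big[Y_{j_1}(X_{i_1})-\Delta_{j_1}\mu_0,\dots,Y_{j_m}(X_{i_m})-\Delta_{j_m}\mu_0\big],$$
where the sum runs over distinct $i_1,\dots,i_m\in\{n_0+1,\dots,n\}$. Finally, let $\alpha=\min(1,s/d)/10$ and $m_0=\lceil(\beta+1)/(2\alpha)\rceil$. The estimator $\hat H_n$ is
$$-\frac1N\sum_{i>n_0}\log f_0(X_i)-\sum_{m=2}^{m_0}\frac1{m!}\sum_{\mathbf j\in\mathcal J_m}U_{\mathbf j}, \tag{7}$$
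truncated to $[-2L|\mathcal A|,\,2L|\mathcal A|]$. This interval contains $H(f)$ and $H_n^*$.

**Remark 1.** The estimator uses $\mathcal A$ and the constants of the class. We make no claim about adaptation or computing time. Knowledge of $\mathcal A$ cannot be dispensed with; see Proposition 2.1.

## 2. MINIMAX RATE AND EFFICIENCY

The first lemma is proved in the Appendix. Multilinear maps on $\mathbb B$ carry the operator norm induced by $\|\cdot\|$.

**Lemma 2.1.** *Let $f_{\theta_0}\in\mathcal F$ and $\mu_0=\Psi(\theta_0)$.*

(i) *$\|\mu_0\|_{(s)}\le C$, and $\operatorname{Var}_{\theta_0}(Sh)\le C\|h\|_2^2$ for all $h\in\mathbb B$.*

(ii) *$\|D^m\Psi(\theta)\|\le C_m$ for all $m\ge1$ and $\|\theta-\theta_0\|\le1/\kappa$.*

(iii) *$\Theta$ is defined and smooth on the ball $\|\mu-\mu_0\|<c$, which it maps into the ball in* (ii)*. There $\|D^m\Theta(\mu)\|\le C_m$ for all $m\ge1$.*

In the next lemma the pilot is fixed and expectations refer to the last $N$ observations. The true density is $f=f_\theta\in\mathcal F$. We write $\mu=\Psi(\theta)$, $\delta=\mu-\mu_0$, and $\delta_j=\Delta_j\delta$.

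**Lemma 2.2.** *For $2\le m\le m_0$ and every $m$-tuple $\mathbf j$,*
$$\big\|U_{\mathbf j}-T_m[\delta_{j_1},\dots,\delta_{j_m}]\big\|_f\le Cp\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}v(\mathbf j_I)\prod_{i\notin I}\|\delta_{j_i}\| .$$

*Proof.* Write $Y_j-\Delta_j\mu_0=\delta_j+\bar Y_j$, where $\bar Y_j$ has mean zero, and expand $U_{\mathbf j}$ by multilinearity. Consider the term in which the centered arguments occupy the positions in $I$. Since $T_m$ is symmetric, we may take $I=\{1,\dots,\ell\}$ and $j_1=\max_{i\in I}j_i$. Put
$$R[h_1,\dots,h_\ell]=T_m[h_1,\dots,h_\ell,\delta_{j_{\ell+1}},\dots,\delta_{j_m}].$$
The term is the average of $R[\bar Y_{j_1}(X_{i_1}),\dots,\bar Y_{j_\ell}(X_{i_\ell})]$ over distinct indices. Two summands are orthogonal unless they use the same set of observations. Its second moment is therefore at most
$$Cn^{-\ell}\,\mathbf E\,R[\bar Y_{j_1}(X'_1),\dots,\bar Y_{j_\ell}(X'_\ell)]^2, \tag{8}$$
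where the $X_i'$ are independent with density $f$.

Let $\mathcal E_j$ be the set of $e_{A,\nu}$ with $\chi_j(\nu)\ne0$. For a linear functional $\lambda$ we have $\lambda(Y_j(x))=Sh(x)$ for some $h$ with $\|h\|_2^2\le\sum_{e\in\mathcal E_j}\lambda(e)^2$. By Lemma 2.1(i),
$$\mathbf E\,\lambda(\bar Y_j)^2\le C\sum_{e\in\mathcal E_j}\lambda(e)^2 .$$
Apply this to each argument in turn, and then use (5) and Bessel's inequality in the first argument. The expectation in (8) is at most
$$C\sum_{e_2\in\mathcal E_{j_2},\dots,e_\ell\in\mathcal E_{j_\ell}}\|Q[e_2,\dots,e_\ell]\|_2^2, \tag{9}$$
where $Q[h_2,\dots,h_\ell]=D^{m-1}\Theta(\mu_0)[h_2,\dots,h_\ell,\delta_{j_{\ell+1}},\dots,\delta_{j_m}]$.

Split $\mathcal E_j$ into at most $C2^{dj}$ groups, each containing at most one element for each $A$. Fix groups $G_i\subseteq\mathcal E_{j_i}$ for $2\le i\le\ell$. With independent random signs $\varepsilon_{i,e}$, put $h_i=\sum_{e\in G_i}\varepsilon_{i,e}e$. Then $\|h_i\|\le2^{d/2}$, so Lemma 2.1(iii) gives
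$$\sum_{e_2\in G_2,\dots,e_\ell\in G_\ell}\|Q[e_2,\dots,e_\ell]\|_2^2=\mathbf E\|Q[h_2,\dots,h_\ell]\|_2^2\le|\mathcal A|\,\mathbf E\|Q[h_2,\dots,h_\ell]\|^2\le Cp\prod_{i>\ell}\|\delta_{j_i}\|^2 .$$
There are at most $C2^{d(j_2+\dots+j_\ell)}$ choices of groups in (9). Hence (8) is at most $Cp^2v(\mathbf j_I)^2\prod_{i\notin I}\|\delta_{j_i}\|^2$. □

We can now compare $\hat H_n$ with the oracle.

**Theorem 2.1.** *Under the assumptions of Section 1,*
$$\sup_{f\in\mathcal F}\|\hat H_n-H_n^*\|_f\le Cp\Big(n^{-\alpha/2}r_1+\max_{m\ge2}r_m\Big). \tag{10}$$
*In particular, $\hat H_n$ attains the upper bound in* (4).

*Proof.* The statistic $\tilde\mu$ involves at most $Cn^{1/10}$ empirical Fourier coefficients for each $A$. By Hoeffding's inequality, all of them lie within $n^{-1/5}$ of their means, except on an event of probability at most $Cpn^{1/10}\exp(-cn^{1/10})$. This event contributes negligibly to (10), since $|\hat H_n-H_n^*|\le Cp$ and $p\le n^\beta$.

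Off this event, (6) and Lemma 2.1(i) give $\|\tilde\mu-\mu\|\le Cn^{-\alpha}$. The choice of $\theta_0$, Lemma 2.1, and (6) then yield
$$\|\delta\|+\|\theta-\theta_0\|\le Cn^{-\alpha},\qquad\|\delta_j\|\le C2^{-js},\qquad\sum_j\|\delta_j\|\le Cn^{-\alpha}\log n. \tag{11}$$
Fix such a pilot. Truncation cannot increase the distance to $H_n^*$, so it suffices to study (7).

By (5) and Lemma 2.1(iii), $|D^m\Phi[h_1,\dots,h_m]|\le C_mp\prod_i\|h_i\|$ for $m\ge2$ on the segment from $\mu_0$ to $\mu$. Also $\Phi(\mu_0)+\langle\theta_0,\delta\rangle=\mathbf E_f\log f_0$. Taylor's formula gives
$$H(f)=-\mathbf E_f\log f_0-\sum_{m=2}^{m_0}\frac1{m!}\sum_{\mathbf j}T_m[\delta_{j_1},\dots,\delta_{j_m}]+O\big(pn^{-\alpha(m_0+1)}\big). \tag{12}$$
The sums over all $m$-tuples converge absolutely by (11). The remainder is at most $Cpn^{-\alpha}r_1$ by the choice of $m_0$.

Let $H'$ be the oracle computed from the last $N$ observations. Then
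$$-\frac1N\sum_{i>n_0}\log f_0(X_i)+\mathbf E_f\log f_0=H'-H(f)+Z,$$
where $Z$ is the centered sample mean of $S(\theta-\theta_0)$. By Lemma 2.1(i) and (11), $\|Z\|_f\le Cpn^{-\alpha}r_1$. Unconditionally,
$$\|H'-H_n^*\|_f^2=\sigma_f^2(N^{-1}-n^{-1})\le Cp^2r_1^2n^{-1/2}.$$
Both errors are within the bound (10).

It remains to compare the sums in (7) and (12). If $\mathbf j\in\mathcal J_m$, we apply Lemma 2.2 and recall that $v(\mathbf j_I)\le w(\mathbf j_I)$ for all $I$. If $\mathbf j\notin\mathcal J_m$, then $w(\mathbf j_I)<v(\mathbf j_I)$ for some $I$, and by (11) the omitted term is at most $Cp\,w(\mathbf j_I)\prod_{i\notin I}\|\delta_{j_i}\|$ in absolute value. In both cases the error due to $\mathbf j$ has norm at most
$$Cp\sum_{I\ne\emptyset}\min\{v(\mathbf j_I),w(\mathbf j_I)\}\prod_{i\notin I}\|\delta_{j_i}\| .$$
Let $\Sigma_\ell$ be the sum of $\min\{v(\mathbf j),w(\mathbf j)\}$ over all $\ell$-tuples. When $|I|=1$, the product above has at least one factor. By (11), the total error is therefore at most
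$$Cp\Big(\Sigma_1\,n^{-\alpha}\log n+\sum_{\ell=2}^{m_0}\Sigma_\ell\Big).$$
Clearly $\Sigma_1=\sum_j\min(r_1,2^{-js})\le Cr_1\log n$. We finish the proof of (10) by showing that $\Sigma_\ell\le Cr_\ell$ for $2\le\ell\le m_0$.

Define $x_*$ by $2^{-sx_*}=r_\ell$, and put $b=d(1-1/\ell)/2>0$. For a tuple with sum $x$ and maximum $x/\ell+u$,
$$w=r_\ell\,2^{-s(x-x_*)},\qquad v=r_\ell\,2^{b(x-x_*)}2^{-du/2}.$$
Every entry lies between $x/\ell-(\ell-1)u$ and $x/\ell+u$, so there are at most $(1+\ell u)^\ell$ such tuples. For fixed $x$, the possible values of $u$ are nonnegative and spaced by one. For $x\le x_*$ use $\min(v,w)\le v$. For $x>x_*$ use $\min(v,w)\le v^tw^{1-t}$, with a fixed $t\in(0,1)$ such that $tb<(1-t)s$. In both cases
$$\min(v,w)\le r_\ell\,2^{-c|x-x_*|-cu},$$
and summation gives $\Sigma_\ell\le Cr_\ell$.

The last assertion follows from (10) and $\|H_n^*-H(f)\|_f=\sigma_f/\sqrt n\le Cpr_1$. □

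For the lower bounds we use the usual reduction to testing. Suppose that two priors induce laws of the sample at total variation distance at most $1/4$. Suppose also that $|H(f)-h_i|<\omega/4$ with probability at least $7/8$ under prior $i$, where $|h_1-h_0|=\omega$. Given an estimator, the test that selects the nearer $h_i$ has error probabilities summing to at least $3/4$. Under one of the priors the estimator thus errs by at least $\omega/4$ with probability at least $1/4$. Its maximal root mean squared error is consequently at least $\omega/8$.

**Theorem 2.2.** *Under the assumptions of Section 1, every estimator $\tilde H$ satisfies*
$$\sup_{f\in\mathcal F}\|\tilde H-H(f)\|_f\ge c\,p\max_{m\ge1}r_m .$$

*Proof.* First take products of $p$ von Mises densities proportional to $e^{t\cos2\pi x}$, with $t\in[t_0,2t_0]$. For a small fixed $t_0>0$ they belong to $\mathcal F$ by Example 3.1. On this interval $dH/dt=-pt\operatorname{Var}_t(\cos2\pi X)\le-cp$. The divergence between the sample laws at $t$ and $t'$ is at most $np(t-t')^2/2$. Taking $|t-t'|=c(np)^{-1/2}$ gives the bound $cpr_1$.

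Since $p\le n^\beta$, the maximizing $m$ is bounded. It therefore suffices to prove the bound $cpr_m$ for a fixed $m\ge2$, assuming that $r_m\ge c_1r_1$ for some fixed $c_1>0$.

*The priors.* Take a maximal collection of disjoint members of $\mathcal A$ of size $d$, and call them blocks. Every site is within distance one of a block. By (2), the number $p'$ of blocks is at least $cp$.

Choose $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$, $\int\varphi=0$, and $\int\varphi^m\ne0$. For example, subtract from a nonnegative bump one half of each of two disjoint translates. For a small constant $c_0$, put
$$J=\big\lceil(pn^m)^{1/(2ms+(m-1)d)}\big\rceil,\qquad K=J^d,\qquad a=c_0J^{-s}.$$
Then
$$a^m\ge(c_02^{-s})^mr_m,\qquad pK\,(na^2/K)^m\le c_0^{2m},\qquad na^2/K\le1. \tag{13}$$
Let the blocks be independent, with densities
$$1+a\sum_{k\in\{0,\dots,J-1\}^d}\xi_k\,\varphi(Jx-k),\qquad\xi_k\in[0,1],$$
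where each block has its own coefficients. Let the other angles be independent and uniform. The logarithm of each block density has $C^s$ norm at most $Cc_0$. For small $c_0$, the joint density lies in $\mathcal F$ by Example 3.1.

Under prior $i\in\{0,1\}$, let all $p'K$ coefficients be independent with law
$$\pi_i=\tfrac12\epsilon_0+2^{-m}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\binom mk\epsilon_{k/m},$$
where $\epsilon_x$ is the unit mass at $x$. Let $M_q$ be the difference of the $q$th moments of $\pi_1$ and $\pi_0$. It is a multiple of an $m$th finite difference of $x^q$. Thus $M_q=0$ for $q<m$, and $M_m\ne0$. Also $|M_q|\le1$.

*The sample laws are close.* Each block is divided into $K$ cells. Since $\int\varphi=0$, the law of the cell labels of the observations does not depend on the coefficients. Given the labels, the rescaled positions in different cells are independent. In a cell with $z$ observations, their joint density under prior $i$ is
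$$g_i(y)=\int\prod_{t=1}^z\big(1+a\xi\varphi(y_t)\big)\,\pi_i(d\xi)\ge\tfrac12 .$$
Products of the $\varphi(y_t)$ over distinct index sets are orthogonal, so
$$\int\frac{(g_1-g_0)^2}{g_0}\le2\sum_{q\ge m}\binom zqa^{2q}.$$
The count $z$ is binomial, and $\mathbf E\binom zq\le(n/K)^q/q!$. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence and adds over the cells. By (13), the divergence between the two sample laws is at most
$$2p'K\sum_{q\ge m}\frac{(na^2/K)^q}{q!}\le2e\,c_0^{2m}.$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

*The entropies are separated.* We have $-H(f)=K^{-1}\sum\zeta(a\xi)$, where the sum runs over all $p'K$ coefficients and
$$\zeta(t)=\int(1+t\varphi)\log(1+t\varphi)=\sum_{q\ge2}\frac{(-t)^q}{q(q-1)}\int\varphi^q .$$
The prior means of $H(f)$ therefore differ by
$$\omega=p'\,\Big|\frac{a^mM_m}{m(m-1)}\int\varphi^m+O(a^{m+1})\Big|\ge cpr_m .$$
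By (13), both prior variances are at most $Cpa^4/K\le Ca^2p/n=Ca^2p^2r_1^2$. This is $o(\omega^2)$, because $a\to0$ and $r_m\ge c_1r_1$. Chebyshev's inequality and the testing bound complete the proof. □

The two theorems locate the exact boundary of efficiency.

**Corollary 2.1.** *Under the assumptions of Section 1, let $n\to\infty$, with $p$ and $\mathcal A$ allowed to depend on $n$.*

(i) *Estimators $\tilde H_n$ with*
$$\sup_{f\in\mathcal F}\|\tilde H_n-H_n^*\|_f=o\big(\sqrt{p/n}\big) \tag{14}$$
*exist if and only if $p=o(n^{4s/d-1})$. In that case $\hat H_n$ is one of them.*

(ii) *Let $p=o(n^{4s/d-1})$, fix $c_1>0$, and put $\hat\sigma=\sigma_{f_0}$. Uniformly over $f\in\mathcal F$ with $\sigma_f^2\ge c_1p$,*
$$\frac{n\,\mathbf E_f(\hat H_n-H(f))^2}{\sigma_f^2}\to1,\qquad\frac{\sqrt n\,(\hat H_n-H(f))}{\hat\sigma}\xrightarrow{d}N(0,1).$$

*Proof.* (i) We have $r_2/r_1=(p/n^{4s/d-1})^{d/(8s+2d)}$. If this tends to zero, then eventually $\max_{m\ge2}r_m=r_2$, and (10) gives (14).

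Otherwise $r_2/r_1$ is bounded below along a subsequence. There the priors used above for $m=2$ force an error of at least a constant times $\sqrt{p/n}$ in estimating $H(f)$. Their densities satisfy $\sigma_f^2\le Cpa^2=o(p)$, so $\|H_n^*-H(f)\|_f=o(\sqrt{p/n})$. This rules out (14).

(ii) The first statement follows from (14). The fourth cumulant of $\log f_\theta(X_1)$ is $\langle\theta,D^3\Psi(\theta)[\theta,\theta,\theta]\rangle=O(p)$, so the fourth central moment is $O(p^2)$. The Berry–Esseen theorem then applies to $H_n^*$ uniformly. Finally, $\sigma_{f_\theta}^2=\langle\theta,D\Psi(\theta)[\theta]\rangle$. Lemma 2.1(ii) and (11) give $|\hat\sigma^2-\sigma_f^2|\le Cpn^{-\alpha}$ with probability tending to one. □

**Remark 2.** In the family $f_{t\theta}$, the Fisher information at $t=1$ is $\sigma_f^2$, and $dH/dt=-\sigma_f^2$. Thus $\sigma_f^2/n$ is the Cramér–Rao bound for $H(f)$ when all potentials are known and only the temperature is unknown. In the setting of Corollary 2.1(ii), not knowing any of the potentials costs nothing to first order.

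Not knowing which angles interact has a different effect: the error per angle no longer improves with $p$.

**Proposition 2.1.** *Let $d=2$ and let $p$ be even. Let $\mathcal F^\circ$ be the union of the classes $\mathcal F$ over all $\mathcal A$ whose graph is a perfect matching. Then every estimator satisfies*
$$\sup_{f\in\mathcal F^\circ}\|\tilde H-H(f)\|_f\ge c\,p\,n^{-2s/(2s+1)} .$$

*Proof.* Name the angles $x_i,y_i$ for $i\le p/2$. Put $J=\lceil n^{1/(2s+1)}\rceil$ and $a=c_0J^{-s}$. Take a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi=0$. For a uniform random permutation $\pi$ and independent signs $\xi_{ikl}$, set
$$f=\prod_i\big(1+aW_i(x_i,y_{\pi(i)})\big),\qquad W_i(x,y)=\sum_{k,l=0}^{J-1}\xi_{ikl}\,\varphi(Jx-k)\varphi(Jy-l).$$
For small $c_0$ we have $f\in\mathcal F^\circ$ and $H(f)=-\omega$, where $\omega\ge cpa^2$ is nonrandom. (The entropy of a cell does not depend on its sign if $\varphi$ is chosen antisymmetric about $1/2$, as we may.) The uniform density has entropy zero.

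The $\chi^2$ divergence of the mixed sample law from the uniform law equals $\mathbf E(\int ff')^n-1$, where $f'$ is an independent copy of $f$. The two matchings form disjoint cycles, with a cycle of length $2\ell$ for each $\ell$-cycle of $\pi^{-1}\pi'$. Each $W_i$ integrates to zero in each variable. Hence $\int ff'$ is a product over these cycles of factors $1+a^{2\ell}\int WR$. Here $W$ belongs to one edge of the cycle, while $R$ depends only on the other edges and $|R|\le1$.

Given $R$, the integral $\int WR$ is a sum of $J^2$ independent signs with coefficients at most $J^{-2}$ in absolute value. Therefore
$$\mathbf E\Big(1+a^{2\ell}\int WR\Big)^n\le\exp\Big(\frac{n^2a^{4\ell}}{2J^2}\Big)\le\exp(c_0^{4\ell})=:1+t_\ell .$$
The cycle counts $Z_\ell$ of a uniform permutation satisfy $\mathbf E\prod_\ell\binom{Z_\ell}{k_\ell}\le\prod_\ell\ell^{-k_\ell}/k_\ell!$. It follows that
$$\mathbf E\Big(\int ff'\Big)^n\le\mathbf E\prod_\ell(1+t_\ell)^{Z_\ell}\le\exp\Big(\sum_\ell t_\ell/\ell\Big).$$
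The right side tends to one as $c_0\to0$, so the testing bound applies. □

## 3. EXAMPLES

We verify (3) in two situations.

**Example 3.1** (weak coupling). *There is $\varepsilon_0=\varepsilon_0(d,\tau)>0$ such that* (3) *holds for all $\kappa\ge\kappa_0=\max(2,1/\varepsilon_0)$ whenever $\|\theta_A\|_\infty\le\varepsilon_0$ for $|A|\ge2$.*

Indeed, let $\|\theta'-\theta\|\le\varepsilon_0$. Changing $x_j$ changes the conditional law of $X_i$ given all other angles only if $j$ is adjacent to $i$. For small $\varepsilon_0$, the change is at most $2^{-\tau-1}$ in total variation. Let $Q$ be the adjacency matrix multiplied by $2^{-\tau-1}$. Its row sums are at most $1/2$ by (2), so Dobrushin's condition holds.

Under this condition, the covariance estimate of Föllmer [21] (see also Georgii [22], Chapter 8) states that
$$|\operatorname{Cov}(F,G)|\le\frac14\sum_{i,j}\operatorname{osc}_i(F)\operatorname{osc}_j(G)\sum_{t\ge0}(Q^t)_{ij},$$
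where $\operatorname{osc}_i$ is the oscillation in the $i$th variable. The last sum is at most $2\cdot2^{-\rho(i,j)}$, which gives (3).

No smallness is required of the one-body potentials, so the marginals may be skewed and multimodal. The graph may have many cycles. For instance, (2) holds when the sites are uniformly separated points of $\mathbb R^3$ and the interactions have bounded range.

**Example 3.2** (chains at any temperature). *Suppose that consecutive sites are adjacent and that $\max A-\min A\le R$ for all $A\in\mathcal A$. Then* (3) *holds for every $\theta$ with $\|\theta\|\le L$, provided that $\kappa\ge\kappa(L,R)$.*

To see this, let $\|\theta'\|\le L+1$. Compare the conditional laws given two values of $X_I$ that differ at a single site $i$. Group the sites outside $I$ into shells $\{j:tR<|j-i|\le(t+1)R\}$, $t\ge0$. Each $A$ meets at most two consecutive shells. Under both laws, the shells therefore form a Markov chain with the same transition densities, and these are bounded below by some $c=c(L,R)>0$.

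The two chains can be coupled to agree from shell $t$ onward with probability at least $1-(1-c)^t$. Changing the sites of $I$ one at a time shows that any two conditional laws of $X_J$ are within $|I|(1-c)^{\rho(I,J)/R-1}$ in total variation. This implies (3).

For chains, then, (4) holds over the entire Hölder ball of potentials. Its exponent depends on the order $d$ of the interactions and not on their range $R$. Table 1 lists the first regimes for pair interactions.

**Table 1.** Order of the minimax root mean squared error per angle for $d=2$

| Leading order | Range of $p$, $s=1$ | Error, $s=1$ | Range of $p$, $s=2$ | Error, $s=2$ |
|---|---|---|---|---|
| $m=1$ | $p\le n$ | $(pn)^{-1/2}$ | $p\le n^3$ | $(pn)^{-1/2}$ |
| $m=2$ | $n\le p\le n^7$ | $(pn^2)^{-1/3}$ | $n^3\le p\le n^{13}$ | $(pn^2)^{-2/5}$ |
| $m=3$ | $n^7\le p\le n^{17}$ | $(pn^3)^{-3/10}$ | $n^{13}\le p\le n^{29}$ | $(pn^3)^{-3/8}$ |

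## APPENDIX

We prove Lemma 2.1. Fix $\theta$ with $\|\theta-\theta_0\|\le1/\kappa$. Write $f=f_\theta$, and let $f_I$ be its marginal on $I$. Norms of functions refer to Lebesgue measure, and statements about them hold almost everywhere. By (2), for every $t>0$,
$$\sum_{B\in\mathcal A}e^{-t\rho(A,B)}\le C_t\qquad\text{for all }A\in\mathcal A. \tag{15}$$

*Step 1: marginal densities.* Let $|I|\le q$, and let $\partial I$ be the set of sites outside $I$ adjacent to $I$. The conditional density $f(y\mid x_{\partial I})$ of $X_I$ given all other angles involves a bounded number of bounded potentials. It therefore lies between two positive constants, and averaging gives
$$c_q\le f_I\le C_q. \tag{16}$$
For $\theta=\theta_0$, these conditional densities are also bounded in $C^s$ as functions of $y$. Averaging again gives $\|\mu_0\|_{(s)}\le C$.

For disjoint $I,J$ of size at most $q$, we claim that
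$$\|f_{I\cup J}-f_If_J\|_\infty\le C_qe^{-\rho(I,J)/\kappa}. \tag{17}$$
If $\rho(I,J)=1$, this follows from (16). Otherwise $X_I$ and $X_J$ are independent given the remaining angles, and
$$f_{I\cup J}(y,z)-f_I(y)f_J(z)=\operatorname{Cov}\big(f(y\mid X_{\partial I}),f(z\mid X_{\partial J})\big).$$
Now (3) gives (17), since $\rho(\partial I,\partial J)\ge\rho(I,J)-2$.

*Step 2: derivatives of $\Psi$.* Let $F_i$ be a function of $x_{A_i}$ for $0\le i\le m$, where $A_i\in\mathcal A$. Assume $\|F_0\|_{L_1}\le1$ and $\|F_i\|_\infty\le1$ for $i\ge1$. By (16), the expectation of the product of any subfamily is bounded. With $r=\max_i\rho(A_0,A_i)$, the joint cumulant satisfies
$$|\operatorname{cum}(F_0,\dots,F_m)|\le C_me^{-r/(m\kappa)}. \tag{18}$$

This is clear for $r\le m$, so let $r>m$. Two consecutive values among the ordered numbers $\rho(A_0,A_i)$ differ by at least $r/m$. Each $A_i$ has diameter at most one, so the sets split into two groups at distance at least $r/m-1>0$. By (17), making the two groups independent changes each mixed moment by at most $C_me^{-r/(m\kappa)}$. The cumulant is a fixed polynomial in these moments and vanishes for independent groups. This proves (18).

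For fixed $p$, the map $\theta\mapsto f_{\theta,A_0}$ is smooth from $\mathbb B$ to $L_\infty$, and
$$\int F_0\,D^mf_{\theta,A_0}[h_1,\dots,h_m]=\operatorname{cum}(F_0,Sh_1,\dots,Sh_m).$$
Expand each $Sh_i$, and use (18), (15), and $r\ge m^{-1}\sum_i\rho(A_0,A_i)$. The right side is at most $C_m\prod_i\|h_i\|$ in absolute value. Taking the supremum over $F_0$ and applying $P_{A_0}$ proves (ii).

*Step 3: invertibility in $L_2$.* Put $\Gamma=D\Psi(\theta)$, so that $\langle h',\Gamma h\rangle=\operatorname{Cov}(Sh',Sh)$. By (16) and (17), its blocks satisfy
$$\|\Gamma_{AB}\|_{L_2\to L_2}\le Ce^{-\rho(A,B)/\kappa}.$$
By (15) and Schur's test, $\Gamma$ extends to a self-adjoint operator of norm at most $C$ on the completion $\mathbb H$ of $\mathbb B$ under $\|\cdot\|_2$. This completes the proof of (i).

Next, color the sites with at most $2^\tau$ colors so that adjacent sites have different colors. Let $V$ be a color class, and put $h^{(i)}=\sum_{A\ni i}h_A$. Given the angles outside $V$, those in $V$ are independent, and no $A$ contains two of them. Since $h^{(i)}$ integrates to zero in $x_i$, the lower bounds of Step 1 give
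$$\operatorname{Var}(Sh)\ge\sum_{i\in V}\mathbf E\operatorname{Var}\big(h^{(i)}\mid X_{V^c}\big)\ge c\sum_{i\in V}\int(h^{(i)})^2=c\sum_{i\in V}\sum_{A\ni i}\int h_A^2 .$$
Averaging over the colors yields $\langle h,\Gamma h\rangle\ge c\|h\|_2^2$. Thus $\Gamma$ is invertible on $\mathbb H$, with inverse of norm at most $C$.

*Step 4: uniformity over the components.* Let $\eta\in\mathbb B$ with $\|\eta\|\le1$, and put $h=\Gamma^{-1}\eta\in\mathbb H$. We use the weighting argument of Combes and Thomas [23]. Fix $A_0$, and let $W$ multiply the component $A$ by $e^{-t\rho(A,A_0)}$, where $0<t\le1/(2\kappa)$. The $(A,B)$ block of $W\Gamma W^{-1}-\Gamma$ has norm at most
$$C\big(e^{t(\rho(A,B)+1)}-1\big)e^{-\rho(A,B)/\kappa}.$$
By Schur's test, the whole difference has norm at most $Ct$. For a small fixed $t$, Step 3 and (15) give $\|Wh\|_2\le C\|W\eta\|_2\le C$. As $A_0$ was arbitrary,
$$\max_A\|h_A\|_{L_2}\le C. \tag{19}$$

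*Step 5: from $L_2$ to $L_\infty$.* We prove by induction on $|I|$ that
$$\operatorname*{ess\,sup}_{x_I}\|h_A(x_I,\cdot)\|_{L_2(\mathbb T^{A\setminus I})}\le C\qquad\text{for all }I\subseteq A\in\mathcal A. \tag{20}$$
The case $I=\emptyset$ is (19).

Put $\bar S=Sh-\mathbf E Sh$ and $u_A=\int\bar Sf\,dx_{A^c}$. The function $u_A$ has integral zero. Its ANOVA component on a nonempty $B\subseteq A$ is $(\Gamma h)_B=\eta_B$. Hence $|u_A|\le2^d$.

Fix $I\in\mathcal A$ and $x_I$, and put $g=\sum_{A\supseteq I}h_A(x_I,\cdot)$. For almost every $x_I$, this is an orthogonal sum of boundedly many elements of $L_2(\mathbb T^{I^c})$. Therefore
$$\Big|\int g\,\bar Sf\,dx_{I^c}\Big|=\Big|\sum_{A\supseteq I}\int h_Au_A\,dx_{A\setminus I}\Big|\le C\|g\|_{L_2}. \tag{21}$$
Let $E$ be the union of the sets $A\supseteq I$; its size is bounded. On the left side of (21), substitute
$$\bar S=g-\sum_{A\supseteq I}\mathbf Eh_A+\sum_{B\not\supseteq I}(h_B-\mathbf Eh_B).$$
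The terms contribute as follows.

- By (16), the first term contributes at least $c\|g\|_{L_2}^2$.
- By (16) and (19), every $|\mathbf Eh_A|$ is bounded. The second term contributes at most $C\|g\|_{L_2}$ in absolute value.
- Boundedly many sets $B\not\supseteq I$ meet $E$. For these, $|B\cap I|<|I|$. The Cauchy–Schwarz inequality, (16), and the induction hypothesis bound each contribution by $C\|g\|_{L_2}$.
- If $B$ is disjoint from $E$, its contribution is $\int g\,h_B\,(f_{E\cup B}-f_Ef_B)\,dx_{(E\cup B)\setminus I}$. By (17) and (19), this is at most $Ce^{-\rho(E,B)/\kappa}\|g\|_{L_2}$ in absolute value. These bounds are summable by (15).

Altogether $c\|g\|_{L_2}^2\le C\|g\|_{L_2}$, so $\|g\|_{L_2}\le C$. By orthogonality, (20) follows.

Taking $I=A$ in (20) gives $\|h\|\le C$. Thus $D\Psi(\theta)$ is invertible on $\mathbb B$, and $\|D\Psi(\theta)^{-1}\|\le C$ throughout the ball $\|\theta-\theta_0\|\le1/\kappa$.

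*Step 6: inversion.* By (ii) and Step 5, the map
$$\theta\mapsto\theta-D\Psi(\theta_0)^{-1}(\Psi(\theta)-\mu)$$
is a contraction with constant $1/2$ on a ball of fixed radius, smaller than $1/\kappa$, about $\theta_0$. It maps that ball into itself when $\|\mu-\mu_0\|<c$. Its fixed point is $\Theta(\mu)$, which is smooth in $\mu$ by the inverse function theorem. Repeated differentiation of $D\Theta=(D\Psi\circ\Theta)^{-1}$ expresses $D^m\Theta$ through $(D\Psi)^{-1}$ and $D^2\Psi,\dots,D^m\Psi$. All of these are uniformly bounded, which proves (iii). □
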